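# Exponential Convergence of Ordinal Comparisons With a Tail-Corrected Truncated Mean

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fu and Jin showed that truncated sample means identify the nonnegative random variable of smallest mean with exponentially small error, provided that each competitor's gap exceeds the part of its mean lying above the truncation constant. This note weakens that hypothesis, still with a fixed sample size and only finite means. The large observations are replaced by a log-concave fit to their logarithms. The loss that the gap must exceed is then never larger than before, and it is zero if the logarithm has a log-concave density above the truncation point. Thus every truncation constant works for lognormal, gamma, Weibull and finite-mean Pareto laws. For independent, overlapping designs that all have such tails, we find the exact error exponent and show that no rule consistent on this class has a larger one. We also determine, for arbitrary prior information, where a consistent rule can converge exponentially in a way that survives small Wasserstein perturbations.**

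***Index Terms*—Heavy tails, large deviations, log-concave projection, ordinal optimization.**

## I. Introduction

When simulated designs are compared through their sample means, the chance of choosing the wrong one falls exponentially with the number of replications, as long as the outputs have light tails [5], [21]. Heavy tails can destroy this property [3], [10]. The question considered here is how much must be known about the tails in order to restore it.

There are $m\ge2$ designs, whose outputs $X_1,\dots,X_m$ are nonnegative and have finite means, with
$$EX_1<EX_i,\qquad i=2,\dots,m.$$
We observe $n$ independent copies $(X_{1,j},\dots,X_{m,j})$ of the output vector, where $n$ is not random. Unless stated otherwise, the designs may be dependent within a replication. The aim is to select design 1.

Fu and Jin [10, Th. 2.2] proved that ranking by the sample means of $X_i\wedge M$ has exponentially small error if the truncation constant $M$ satisfies
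$$EX_i-EX_1>E[X_i\mathbf 1(X_i>M)],\qquad i=2,\dots,m. \tag{1}$$
They also gave a check on whether $M$ is large enough [10, Th. 2.3]. No single $M$ satisfies (1) even for all lognormal problems. Glynn and Juneja [11] choose $M$ from known bounds on a moment and on the gap, and van Parys and Zwart [20] construct optimal mean estimators for a known moment class. For bandit regret, Do and Nguyen [7] replace moment bounds by a tail visibility condition, whose constants are given to the algorithm. Without such inputs, Kagrecha, Nair and Jagannathan [14] obtain errors of order $\exp(-cn^{1-q})$ for $0<q<1$. They also prove that a rule consistent for all laws with a finite moment of order greater than one cannot converge exponentially when the best of two designs has a regularly varying tail. Some hypothesis must therefore take the place of (1).

We first determine which prior information permits exponential convergence that is stable under small perturbations of the laws. The condition, both necessary and sufficient, is separation in a Wasserstein distance between logarithms (Lemma 2.1 and Theorem 2.1). This suggests treating the large observations on a logarithmic scale, and leads to our main result (Theorem 2.2): for an explicit rule and any $M>0$, the right side of (1) can be replaced by a quantity $b_M$ that is never larger. For regularly varying tails of index below $-1$, $b_M$ is of smaller order as $M\to\infty$. It vanishes if $\log X_i$ has a log-concave density above $\log M$, whatever the law is below $M$, and no numerical bound on a moment, tail index or gap is then needed. When all designs have such tails, are independent, and satisfy $\Pr(X_1>X_i)>0$, the same rule has the largest error exponent among rules consistent on this class (Theorem 2.3).

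Several ideas are borrowed. Adding a fitted parametric tail to the average of the moderate observations is due to Peng [18] and Johansson [13]. Catoni [4] used logarithmic growth to obtain exponential bounds for heavy tails. The properties of log-concave projection that we need are those of Dümbgen, Samworth and Schuhmacher [9]. Theorem 2.1 is in the spirit of the topological criteria of Hampel [12] and of Dembo and Peres [6]. The optimality argument follows Kester and Kallenberg [15], who showed that maximum likelihood attains Bahadur's bound in exponential families with a convex parameter set.

## II. Main Results

Let $\mathcal P$ be the set of laws $P$ on $[0,\infty)$ with finite mean $\mu(P)$. Write $P_i$ for the law of $X_i$, and call $\mathbf P=(P_1,\dots,P_m)$ an *instance*. A *rule* selects a design for each $n$, possibly with randomization, and it errs if that design does not have minimal mean. It is *consistent* at $\mathbf P$ if, for independent designs, its error probability tends to zero.

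Let $D(Q\|P)$ denote relative entropy. For laws with distribution functions $F_P,F_Q$, put
$$W(P,Q)=\int|F_P-F_Q|\,dx,\qquad d(P,Q)=\int_0^\infty\frac{|F_P-F_Q|}{1+x}\,dx .$$
Convergence in the Wasserstein distance $W$ means weak convergence together with convergence of first absolute moments. The distance $d$ on $\mathcal P$ is $W$ applied to the laws of $\log(1+X)$, and $d\le W$. For instances we take the maximum over the coordinates. The first lemma explains the role of $d$.

*Lemma 2.1:*

i) Let $\hat P_n$ be the empirical law of $n$ samples from $P$. For $K,\eta>0$ there are $C,c>0$ such that, whenever $\mu(P)\le K$,
$$\Pr\big(d(\hat P_n,P)\ge\eta\big)\le Ce^{-cn},\qquad E\,d(\hat P_n,P)\le2\sqrt{(1+K)/n}.$$

ii) If $d(Q_t,P)\to0$ in $\mathcal P$, there are $R_t\in\mathcal P$ with $W(R_t,P)\to0$ and $D(Q_t\|R_t)\to0$.

iii) Let $P,Q$ be two laws for one replication, and let the event $A_n$ depend on $n$ replications and an independent randomization. If $\Pr_Q(A_n)\to1$, then
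$$\liminf_n n^{-1}\log{\Pr}_P(A_n)\ge-D(Q\|P).$$

*Remark:* Part iii) is the classical change-of-measure bound [1]. Reweighting the tail, as we do for ii), is also the device behind the negative results in [11] and [14].

*Proof:* i) Let $Y=\log(1+X)$, with survival function $S$ and empirical survival function $S_n$. Then $Ee^Y\le1+K$, so $S(y)\le(1+K)e^{-y}$. Integrating $E|S_n-S|\le\sqrt{S/n}$ gives the second bound.

For the first, put $\varepsilon=\eta/6$ and choose $v>0$ with $(1+K)e^{-v}\le\varepsilon$. Then $E(Y-v)^+\le\varepsilon$ and $Ee^{(Y-v)^+}\le1+\varepsilon$. Splitting the integral at $v$ gives
$$d(\hat P_n,P)\le v\sup|S_n-S|+\frac1n\sum_{j=1}^n(Y_j-v)^++\varepsilon .$$
By the Dvoretzky–Kiefer–Wolfowitz inequality [17], the first term reaches $3\varepsilon$ with probability at most $2e^{-18n\varepsilon^2/v^2}$. The second reaches $2\varepsilon$ with probability at most $e^{-2n\varepsilon}(1+\varepsilon)^n\le e^{-n\varepsilon}$.

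ii) Put $\delta_t=d(Q_t,P)$, and choose $T_t\ge1$ with $T_t\to\infty$ and $T_t\delta_t\to0$. Define $dR_t=z_t^{-1}\min(1,T_t/x)\,dQ_t$, where $z_t$ normalizes. As functions of $\log(1+x)$, the maps $\log^+(x/T_t)$ and $x\wedge T_t$ have Lipschitz constants at most $2$ and $1+T_t$. Hence
$$\kappa_t:=\int\log^+(x/T_t)\,dQ_t\to0,\qquad\int(x\wedge T_t)\,dQ_t\to\mu(P).$$
Jensen's inequality gives $e^{-\kappa_t}\le z_t\le1$, so $D(Q_t\|R_t)=\kappa_t+\log z_t\to0$. By Pinsker's inequality, $R_t\to P$ weakly. Finally, $\mu(R_t)=z_t^{-1}\int(x\wedge T_t)\,dQ_t\to\mu(P)$.

iii) The data processing inequality gives $nD(Q\|P)\ge-\Pr_Q(A_n)\log\Pr_P(A_n)-\log2$. ■

Say that a rule converges *stably* at $\mathbf P$ if there are $C,c,\eta>0$ such that its error probability is at most $Ce^{-cn}$ for all $n$ at every instance $\mathbf P'$ with $W(\mathbf P',\mathbf P)<\eta$ and independent designs. By Hoeffding's inequality, the truncated rule has this property wherever (1) holds.

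Prior information is described by a nonempty set $\mathcal M$ of instances, each with a unique best design. Let $\mathcal M_i$ be the part on which design $i$ is best. Call $\mathbf P\in\mathcal M_i$ *separated* if
$$d(\mathbf P,\mathcal M\setminus\mathcal M_i)>0,$$
where the distance to the empty set is infinite. The perturbations in the definition of stability need not belong to $\mathcal M$.

*Theorem 2.1:* Let $\mathcal M$ be any such set.

i) There is a rule that is consistent on $\mathcal M$ and converges stably at every separated instance. Both properties hold under any dependence between the designs.

ii) No rule consistent on $\mathcal M$ converges stably at an instance of $\mathcal M$ that is not separated.

*Remark:* Let $\mathcal M$ consist of the instances in which the gap of every inferior design $i$ exceeds $b(P_i)$, for some function $b\ge0$. An instance of $\mathcal M_1$ is separated if
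$$\limsup_{d(Q,P_1)\to0}\,[\mu(Q)-b(Q)]\le\mu(P_1). \tag{2}$$
Indeed, if instances $\mathbf Q_t\in\mathcal M_j$ with $j\ne1$ approached it, then $\mu(Q_{t,j})<\mu(Q_{t,1})-b(Q_{t,1})$ and Fatou's lemma would give $\mu(P_j)\le\mu(P_1)$. Condition (1) is a special case, because there $\mu-b$ is at most the $d$-continuous functional $E[X\wedge M]$.

*Proof:* i) Let $\hat{\mathbf P}_n$ be the vector of empirical laws. Select a design of smallest sample mean in
$$A_n=\Big\{i:\ d(\hat{\mathbf P}_n,\mathcal M_i)\le\min_l d(\hat{\mathbf P}_n,\mathcal M_l)+n^{-1/4}\Big\}.$$
Suppose $\mathbf P\in\mathcal M_1$. By Lemma 2.1 i) and Markov's inequality, $d(\hat{\mathbf P}_n,\mathbf P)\le n^{-1/4}$ with probability tending to one, and then $1\in A_n$. Consistency follows from the law of large numbers.

If $\mathbf P$ is separated, fix a finite $s$ with $0<s\le d(\mathbf P,\mathcal M\setminus\mathcal M_1)$. We have $A_n=\{1\}$ whenever both $n^{-1/4}$ and $d(\hat{\mathbf P}_n,\mathbf P)$ are less than $s/3$. For small $\eta\le s/6$, the instances $\mathbf P'$ with $W(\mathbf P',\mathbf P)<\eta$ have uniformly bounded means, and design 1 is best in all of them. For large $n$, an error at $\mathbf P'$ therefore requires $d(\hat{\mathbf P}_n,\mathbf P')\ge s/6$. Lemma 2.1 i) bounds this probability uniformly.

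ii) Suppose $\mathbf P\in\mathcal M_1$ and $d(\mathbf Q_t,\mathbf P)\to0$ with $\mathbf Q_t\in\mathcal M\setminus\mathcal M_1$. Apply Lemma 2.1 ii) to each coordinate to obtain $\mathbf R_t$. Assume that a rule consistent on $\mathcal M$ converges stably at $\mathbf P$ with exponent $c$. For fixed large $t$, it selects a design other than 1 with probability at most $Ce^{-cn}$ at $\mathbf R_t$, and with probability tending to one at $\mathbf Q_t$. Lemma 2.1 iii) gives $c\le\sum_iD(Q_{t,i}\|R_{t,i})$. The right side tends to zero, a contradiction. ■

Theorem 2.1 leaves room for statistics that use the logarithms of the large observations, but its rule is abstract. We now construct a concrete one.

Let $G$ be a law on the line that has a finite first moment and is not a point mass. There is a unique upper semicontinuous log-concave density $g$ maximizing $\int\log g\,dG$. Its law $\Pi G$ has the following properties [9, Ths. 2.2 and 2.15, Rems. 2.3 and 2.4].

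- (F1) $\Pi G$ is carried by the smallest closed interval carrying $G$, and $\Pi$ commutes with invertible affine maps. If $G$ has a log-concave density, then $\Pi G=G$.
- (F2) $\int h\,d\Pi G\le\int h\,dG$ for every convex function $h$.
- (F3) If $W(G_t,G)\to0$, then $\Pi G_t$ is defined for large $t$ and converges to $\Pi G$ in total variation.

For a point mass set $\Pi G=G$. Write $\tau(G)=\int e^y\,d\Pi G(y)$.

Given $M\ge0$ and $X\sim P$, let $p=\Pr(X>M)$, and let $G$ be the law of $\log X$ given $X>M$. Define
$$\mu_M(P)=E[X\mathbf 1(X\le M)]+p\,\tau(G),\qquad b_M(P)=\mu(P)-\mu_M(P),$$
where $p\,\tau(G)$ is omitted if $p=0$. This is well defined if $M>0$, and also if $P$ is an empirical law.

Let $\mathcal S_M$ be the set of $P\in\mathcal P$ for which either $p=0$ or $G$ has a log-concave density. The law on $[0,M]$ is unrestricted, and $\mathcal S_0\subseteq\mathcal S_M$. The class $\mathcal S_0$ contains all lognormal, gamma, Weibull and finite-mean Pareto laws. For these, the log-density of $\log X$ is, up to a constant, a concave quadratic, $\alpha y-\beta e^y$, $\alpha y-\beta e^{\alpha y}$, and $-\alpha y$ on a half-line, respectively.

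Suppose that $N$ of the $n\ge2$ observations from $P$ exceed $M$. The *corrected mean* is
$$\hat\mu_n=\begin{cases}\mu_M(\hat P_n),&N>\sqrt n,\\ \text{the average of the observations not exceeding }M,&N\le\sqrt n.\end{cases}$$

*Lemma 2.2:*

i) Suppose $G_t$ and $G$ have log-concave densities, $G_t\to G$ in total variation, and $\int e^{\theta y}dG<\infty$ for some $\theta>0$. Then $\int e^{\theta y}dG_t\to\int e^{\theta y}dG$.

ii) For $M>0$ and $P\in\mathcal P$, we have $0\le b_M(P)\le E(X-M)^+$. If $P\in\mathcal S_M$, then $b_M(P)=0$.

iii) If $\Pr(X>x)$ is regularly varying with index $-\alpha<-1$, then $b_M(P)=o\big(E(X-M)^+\big)$ as $M\to\infty$.

iv) For $M>0$, $P\in\mathcal P$ and $\delta>0$, there are $C,c>0$ with
$$\Pr\big(|\hat\mu_n-\mu_M(P)|>\delta\big)\le Ce^{-cn}.$$

*Remark:* Part i) is known (see [9, Rem. 2.16]), and we include a short proof. Part iv) makes no assumption on the shape of $P$.

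*Proof:* i) The survival functions $S_t$ and $S$ are log-concave, and $S_t\to S$ uniformly. Since $e^{\theta y}S(y)\to0$ as $y\to\infty$, there are $u<v$ with $e^{\theta v}S(v)<e^{\theta u}S(u)$. Thus, for some $\theta'>\theta$ and all large $t$, we have $S_t(v)\le e^{-\theta'(v-u)}S_t(u)$. Log-concavity then gives $S_t(y)\le e^{-\theta'(y-u)}$ for $y\ge v$. Apply dominated convergence to $\int e^{\theta y}dG_t=\theta\int e^{\theta y}S_t(y)\,dy$.

Together with (F2) and (F3), this shows that
$$\tau\text{ is $W$-continuous at every nondegenerate $G$ with }\textstyle\int(|y|+e^y)\,dG<\infty. \tag{3}$$

ii) The case $p=0$ is trivial. Otherwise, (F1) and (F2) with $h(y)=e^y$ give $M\le\tau(G)\le E[X\mid X>M]$. The second inequality is an equality when $\Pi G=G$.

iii) Let $H_M$ be the law of $\log(X/M)$ given $X>M$. Its survival function tends to $e^{-\alpha y}$ for $y\ge0$. By Potter's bound [2, Th. 1.5.6], it is at most $2e^{-\alpha'y}$ for fixed $\alpha'\in(1,\alpha)$ and all large $M$. Hence $H_M$ converges in $W$ to an exponential law, and $\int e^ydH_M\to\alpha/(\alpha-1)$. The limit law is log-concave, so (3) gives $\tau(H_M)\to\alpha/(\alpha-1)$ as well. By (F1),
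$$b_M(P)=pM\Big(\int e^ydH_M-\tau(H_M)\Big)=o(pM),$$
whereas $E(X-M)^+\sim pM/(\alpha-1)$.

iv) If $p=0$, then $\hat\mu_n$ is an average of bounded variables, and Hoeffding's inequality applies. Let $p>0$. The same inequality shows that $N/n$ and $n^{-1}\sum_jX_j\mathbf 1(X_j\le M)$ concentrate exponentially around their means. In particular, for large $n$ we have $N\ge np/2>\sqrt n$ outside an event of exponentially small probability.

It remains to show that, given $N=k$, the empirical law $G_k$ of the logarithms of the exceedances satisfies $|\tau(G_k)-\tau(G)|\le\delta/3$ except with probability exponentially small in $k$. If $G$ is a point mass, then $G_k=G$. Otherwise, by (3), it suffices that $W(G_k,G)<\eta$ for a suitable $\eta>0$. The variables $Z_j=X_j/M-1$ formed from the exceedances are conditionally i.i.d., nonnegative and integrable, and $\log(1+Z_j)=\log X_j-\log M$. Lemma 2.1 i), applied to the $Z_j$, gives the required bound. ■

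So the corrected mean concentrates exponentially, for every law in $\mathcal P$, around a value between the truncated mean and the true mean. Let $\hat\mu_{i,n}$ and $\bar X_{i,n}$ be the corrected and ordinary sample means of design $i$, and define
$$J_n^M=\arg\min_i\hat\mu_{i,n},\qquad B_n^M=\Big\{i:\ \hat\mu_{i,n}<\min_{l\ne i}\bar X_{l,n}\Big\}.$$
The set $J_n^M$ is our selection, with ties broken arbitrarily. The set $B_n^M$ is the check of [10, Th. 2.3], with corrected means in place of truncated ones.

*Theorem 2.2:* Let $M>0$ and $P_1,\dots,P_m\in\mathcal P$. In what follows, $C,c>0$ depend only on $M$ and these laws.

i) If
$$EX_i-EX_1>b_M(P_i),\qquad i=2,\dots,m, \tag{4}$$
then
$$\Pr\big(J_n^M\ne\{1\}\big)\le Ce^{-cn}.$$

ii) Condition (4) holds whenever (1) does. It also holds whenever $P_2,\dots,P_m\in\mathcal S_M$, with no restriction on the tail of $X_1$.

iii) Whether or not (4) holds, $\Pr(1\notin B_n^M)\le Ce^{-cn}$. Under (4), $\Pr(B_n^M=\{1\})\to1$. If $EX_i-EX_1<b_M(P_i)$ for some $i\ge2$, then $\Pr(i\notin B_n^M)\le Ce^{-cn}$.

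*Remark:* The improvement over (1) is strict for every $M$. Let $X_1$ be lognormal with mean 1, and let $X_2$ be lognormal with mean 2. As the variance of $\log X_2$ grows, $E[X_2\wedge M]\to0$. For a large enough variance, the truncated rule therefore selects the wrong design with probability tending to one, while $J_n^M$ has exponentially small error.

*Proof:* By Lemma 2.2 ii), condition (4) gives
$$\mu_M(P_1)\le EX_1<\mu_M(P_i),\qquad i\ge2.$$
Apply Lemma 2.2 iv) to each design with $\delta=\frac13\min_{i\ge2}[\mu_M(P_i)-\mu_M(P_1)]$, and add the probabilities. This proves i). Part ii) follows from Lemma 2.2 ii), since $(x-M)^+\le x\mathbf 1(x>M)$.

For iii), nonnegativity and Chernoff's bound make $\Pr(\bar X_{l,n}<EX_l-\delta)$ exponentially small for each $\delta>0$. Hence $\Pr(i\notin B_n^M)$ is exponentially small whenever $\mu_M(P_i)<\min_{l\ne i}EX_l$. This covers the first and last assertions. Under (4), for $i\ge2$ the difference $\hat\mu_{i,n}-\bar X_{1,n}$ converges in probability to a positive number, which gives the middle assertion. ■

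The constants in Theorem 2.2 are not explicit. On $\mathcal S_M$ the exponent can be found exactly. For this we need a bound on the log-concave fit that loses nothing in the exponent.

*Lemma 2.3:* Let $Y_1,\dots,Y_k$, $k\ge4$, be i.i.d. with a log-concave density $f$, and let $\hat g$ be the density of the projection of their empirical law. Then
$$E\exp\big((k-3)D(\hat g\|f)\big)\le k^{16\sqrt k}.$$

*Remark:* Inequality (5) below is known [9], [16]. Integrating a maximized likelihood over the sample space is Shtarkov's device [19].

*Proof:* Put $V=D(\hat g\|f)$, and let $y_-<y_+$ be the smallest and largest observations. Almost surely, $\log f$ and $\log\hat g$ are bounded on $[y_-,y_+]$, and $\hat g$ vanishes elsewhere. For $0\le s\le1$, the density proportional to $\hat g^{1-s}f^s$ on this interval is log-concave. Its log-likelihood is largest at $s=0$, and differentiating there gives
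$$e^{kV}\le\prod_{j=1}^k\frac{\hat g(Y_j)}{f(Y_j)}. \tag{5}$$

If a log-concave density $g$ attains its maximum $h$ at $y_0$, then
$$g(y)\le he^{1-h|y-y_0|},\qquad g(y)g(y')\le(y-y')^{-2}. \tag{6}$$
Both inequalities follow by bounding $\log g$ below by a chord and integrating; see [8, Lemma A.1].

Rescale the sample so that $y_-=0$ and $y_+=1$. The fitted density $g$ then has likelihood at least 1, the likelihood of the uniform density. Applying (6) at 0 and 1 gives $1\le h^ke^{2-h}$, which forces $h\le k^2$.

Next we bound all log-concave densities $g\le k^2$ on $[0,1]$ by members of a finite family. Put $\ell=\lceil\sqrt k\rceil$ and $v_r=k^{-1+3r/\ell}$ for $0\le r\le\ell$. Let $H_r$ be the smallest closed interval with endpoints in $k^{-3}\mathbb Z$ that contains the interval $\{g>v_r\}$, with $H_r$ empty if the latter is. On $[0,1]$, define
$$u=v_0+\sum_{r<\ell}(v_{r+1}-v_r)\mathbf 1_{H_r}.$$
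Then $u\ge g$. Without the rounding of endpoints, this function would be at most $v_0+k^{3/\ell}g$, and the rounding adds at most $2k^{-3}v_\ell=2/k$ to its integral. So $\int u\le k^{3/\sqrt k}(1+3/k)$. Each $H_r$ has at most $k^6$ possible values, so at most $k^{6\ell}$ functions $u$ occur. Summing over them,
$$\int_{[0,1]^{k-2}}\max_u\prod_{j=1}^{k-2}u(z_j)\,dz\le C_k:=e^3k^{9\sqrt k+6}. \tag{7}$$

By affine equivariance, we may assume that $f$ has maximum 1, attained at 0. For $t\ge0$ set $L=kt+1$ and $\rho=e^{-2t}$. Let $A$ be the event that all $|Y_j|\le L$ and $y_+-y_-\ge\rho$. By (6) and $f\le1$,
$$\Pr(A^c)\le2ke^{1-L}+k\rho^{k-1}\le3ke^{-kt}.$$
By (5),
$$\Pr(V\ge t,\ A)\le e^{-kt}\int_A\prod_j\hat g(y_j)\,dy,$$
where $\hat g$ is fitted to the point $y$ of integration. There are fewer than $k^2$ choices for the indices of the two extremes. Their two factors contribute at most $(y_+-y_-)^{-2}$, by (6). After rescaling, the integral over the other coordinates is at most $C_k$, by (7). Therefore
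$$\Pr(V\ge t,\ A)\le e^{-kt}k^2C_k\cdot2L\int_\rho^\infty r^{-2}dr=2k^2C_k(kt+1)e^{-(k-2)t}.$$
Altogether, $\Pr(V\ge t)\le3k^3C_k(1+t)e^{-(k-2)t}$. Integration gives
$$Ee^{(k-3)V}\le1+6(k-3)k^3C_k\le k^{9\sqrt k+14}\le k^{16\sqrt k}.\qquad■$$

For laws in $\mathcal S_M$ and $i\ge2$, define
$$\Gamma_i=\inf\big\{D(Q_1\|P_1)+D(Q_i\|P_i):\ Q_1,Q_i\in\mathcal S_M,\ \mu(Q_1)\ge\mu(Q_i)\big\}. \tag{8}$$
We call the pairs $(Q_1,Q_i)$ in (8) *feasible*.

*Theorem 2.3:* Let $M\ge0$ and $P_1,\dots,P_m\in\mathcal S_M$, and let the designs be independent.

i) Each $\Gamma_i$ is positive, and for $n\ge16$,
$$\Pr\big(J_n^M\ne\{1\}\big)\le n^{34\sqrt n}\sum_{i=2}^m\exp\big(-(n-3\sqrt n)\Gamma_i\big). \tag{9}$$
Without independence, (9) holds with $\Gamma_i/2$ in place of $\Gamma_i$.

ii) Suppose $\Pr(X_1>X_i)>0$ for every $i\ge2$. Then every rule consistent at all instances with laws in $\mathcal S_M$ satisfies
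$$\liminf_{n\to\infty}\frac1n\log\Pr(\text{error})\ge-\min_{i\ge2}\Gamma_i .$$
The rule $J_n^M$ is consistent at all these instances, and for it the limit exists and equals the right side.

iii) We have $\Gamma_i\ge\Lambda_i^*:=\sup_{\lambda\ge0}\big(-\log Ee^{\lambda(X_1-X_i)}\big)$.

iv) Let the pair $(P_1,P_i)$ vary in $\mathcal S_M$ with gap $\Delta>0$. Suppose it converges in total variation to a pair in $\mathcal S_M$ with equal means, finite variances $\sigma_1^2,\sigma_i^2$, and positive mass above $M$ in both laws. Then
$$\liminf\frac{\Gamma_i}{\Delta^2}\ge\frac1{2(\sigma_1^2+\sigma_i^2)}.$$

*Remark:* The number $\Lambda_i^*$ is the exponent for ordinary sample means in [10, Th. 2.1]. It is zero when $X_1$ is lognormal or Pareto, whereas $\Gamma_i$ is positive. Part iv) says that close designs with finite variances have, to first order, at least the exponent that normal outputs would have.

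*Proof:* i) We first record a consequence of Lemma 2.2 i). Suppose $Q_t\to P$ in total variation within $\mathcal S_M$, and $P$ has positive mass above $M$. Then the conditional tail laws also converge in total variation, so
$$\int x^\theta dQ_t\to\int x^\theta dP\quad\text{for every $\theta>0$ for which the right side is finite.} \tag{10}$$
If $P$ has no mass above $M$, (10) still holds provided $Q_t\ll P$, since all the laws then live on $[0,M]$. If $\Gamma_i$ were zero, Pinsker's inequality and (10) would give $\mu(P_1)\ge\mu(P_i)$. Hence $\Gamma_i>0$.

Put $\nu=n-3\sqrt n$. For a single design with law $P\in\mathcal S_M$, we construct a random law $\hat Q\in\mathcal S_M$ such that
$$\mu(\hat Q)=\hat\mu_n,\qquad Ee^{\nu D(\hat Q\|P)}\le n^{17\sqrt n}. \tag{11}$$
It depends on $P$ and is used only in the proof.

Condition on $N=k$. The $r=n-k$ small observations are i.i.d. with the law $B$ of $X$ given $X\le M$, and are independent of the exceedances. If $r\ge1$, let $\bar x$ be their average, and let $I$ be the Cramér transform of $B$. Almost surely there is a law $\hat B$ with mean $\bar x$ and $D(\hat B\|B)=I(\bar x)$. If $\bar x$ is interior to the convex hull of the support of $B$, take an exponential tilt of $B$. Otherwise $\bar x$ is almost surely an atom at an endpoint, and we take the point mass there. Chernoff's bound on each side of the mean gives $\Pr(rI(\bar x)\ge z)\le2e^{-z}$, so
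$$E\big[e^{srI(\bar x)}\mid N=k\big]\le\frac2{1-s},\qquad0\le s<1. \tag{12}$$

Let $q=k/n$ if $k>\sqrt n$, and $q=0$ otherwise. Let $\hat Q$ give weight $1-q$ to $\hat B$ and weight $q$ to the law of $e^Y$, where $Y$ has the fitted density $\hat g$. Terms of weight zero are omitted throughout. Then $\hat Q\in\mathcal S_M$ and $\mu(\hat Q)=\hat\mu_n$. Writing $f$ for the density of $G$ and $\mathrm{kl}$ for Bernoulli relative entropy,
$$D(\hat Q\|P)=\mathrm{kl}(q\|p)+(1-q)I(\bar x)+qD(\hat g\|f).$$

Suppose $k>\sqrt n$. Then $\nu q\le k-3$ and $\Pr(N=k)\le e^{-n\,\mathrm{kl}(q\|p)}$. Lemma 2.3 and (12) with $s=\nu/n$ give
$$E\big[e^{\nu D(\hat Q\|P)};N=k\big]\le\sqrt n\,n^{16\sqrt n}.$$
Suppose instead that $k\le\sqrt n$, which can occur only if $p<1$. Then $s=\nu/(n-k)\le1-2/\sqrt n$, and (12) gives
$$E\big[e^{\nu D(\hat Q\|P)};N=k\big]\le n^k(1-p)^{n-k-\nu}\sqrt n\le\sqrt n\,n^{\sqrt n}.$$
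Summing over the $n+1$ values of $k$ proves (11).

If $\hat\mu_{1,n}\ge\hat\mu_{i,n}$, the pair $(\hat Q_1,\hat Q_i)$ is feasible, so $D(\hat Q_1\|P_1)+D(\hat Q_i\|P_i)\ge\Gamma_i$. Markov's inequality, independence and (11) bound the probability of this event by $n^{34\sqrt n}e^{-\nu\Gamma_i}$. Summing over $i$ gives (9). For dependent designs, use $\nu/2$ in Markov's inequality and apply the Cauchy–Schwarz inequality.

ii) The pairwise bound just proved applies to any two designs with different means, so $J_n^M$ is consistent as claimed.

Now take any consistent rule, and a feasible pair $(Q_1,Q_i)$ with finite entropies. Suppose first that $\mu(Q_1)>\mu(Q_i)$. If $P_1,P_i$ are replaced by $Q_1,Q_i$, the rule selects a design other than 1 with probability tending to one. Lemma 2.1 iii) yields
$$\liminf_n n^{-1}\log\Pr(\text{error})\ge-D(Q_1\|P_1)-D(Q_i\|P_i). \tag{13}$$

To extend (13) to equal means, we perturb the pair. If $Q_i$ is not a point mass, delete its uppermost mass $\varepsilon$, splitting an atom if necessary, and renormalize. If $Q_i$ is a point mass and $Q_1$ is not, delete the lowest mass $\varepsilon$ of $Q_1$ instead. The inequality between the means becomes strict. The new law is in $\mathcal S_M$, because restriction to an interval preserves log-concavity. Its entropy converges to the original one as $\varepsilon\to0$, by dominated convergence.

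If both laws are the point mass at $x_0$, then $x_0\le M$. Since $\Pr(X_1>X_i)>0$, either $\Pr(X_1>x_0)>0$ or $\Pr(X_i<x_0)>0$. Mix the corresponding conditional law into $Q_1$ or $Q_i$ with weight $\varepsilon$. This again gives a pair in $\mathcal S_M$ with strict inequality between the means. By convexity, the upper limit of its entropy as $\varepsilon\to0$ is at most the original value.

Thus (13) holds for all feasible pairs. Optimizing over the pair and over $i$ gives the lower bound, and (9) shows that $J_n^M$ attains it.

iii) For a feasible pair and $\lambda\ge0$, the variational inequality for relative entropy gives
$$D(Q_1\|P_1)+D(Q_i\|P_i)\ge\lambda[\mu(Q_1)-\mu(Q_i)]-\log Ee^{\lambda(X_1-X_i)},$$
and the first term on the right is nonnegative.

iv) By (10), $\Delta\to0$. It therefore suffices to consider subsequences of feasible pairs whose entropy sum $H$ tends to zero. Put $P=P_1\otimes P_i$, $Q=Q_1\otimes Q_i$, $\sigma^2=\sigma_1^2+\sigma_i^2$ and $Z=x_1-x_i$. Feasibility gives $\Delta\le\int Z\,d(Q-P)$. By Pinsker's inequality, $P$ and $Q$ have the same limit in total variation, and by (10) their second moments converge to those of the limit.

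Write $Z=Z'+Z''$, where $Z'$ is $Z$ clipped to $[-T,T]$. Given $\varepsilon>0$, choose $T$ so that eventually $2\int(Z'')^2d(P+Q)\le\varepsilon^2$. The Cauchy–Schwarz inequality and $\int(\sqrt{dQ}-\sqrt{dP})^2\le H$ give
$$\int Z''\,d(Q-P)\le\varepsilon\sqrt H.$$
The variational inequality with $\lambda=\sqrt{2H}/\sigma$ gives
$$\int Z'\,d(Q-P)\le\frac H\lambda+\frac\lambda2e^{2\lambda T}\,\mathrm{Var}_P(Z')\le\big(\sqrt2\,\sigma+o(1)\big)\sqrt H,$$
because $\mathrm{Var}_P(Z')\le\mathrm{Var}_P(Z)\to\sigma^2$. Hence $\Delta\le(\sqrt2\,\sigma+\varepsilon+o(1))\sqrt H$, and $\varepsilon$ is arbitrary. ■

To use these results, one fixes $M>0$, fits a one-dimensional log-concave density to the logarithms of the exceedances of each design, and ranks the corrected means. No additional simulation is needed. The error is exponentially small if each inferior design either satisfies (1) or has its law in $\mathcal S_M$, and the user need not know which. The set $B_n^M$ checks (4) from the same data, and a second element in it is a signal to increase $M$. If all laws are known to lie in $\mathcal S_0$, Theorem 2.3 allows $M=0$, which leaves no constant to choose.

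Two limitations should be noted. The factor $n^{34\sqrt n}$ in (9) does not depend on the laws, but it is crude, so the bound is informative only for large $n$. Also, we do not claim that the new exponent exceeds that of the truncated rule at instances where (1) holds. Under the assumptions of Theorem 2.3 ii), a rule can have a larger exponent than $J_n^M$ only by being inconsistent at some other instance with laws in $\mathcal S_M$.
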